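# A short convergence proof for zeroth-order methods on noisy Hölder-gradient functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the complexity bounds of Shibaev, Dvurechensky and Gasnikov for the Gaussian finite-difference method, applied to a non-convex function of $n$ variables with $\nu$-Hölder gradient and inexact values. The proof of the main bound makes no use of the smoothed function. It applies Taylor's inequality twice to the objective itself, once at the trial point and once at the next iterate. It shows that $O\big((n/\varepsilon)^{\frac{1+\nu}{2\nu}}\big)$ steps bring the expected squared gradient norm down to $\varepsilon$, and that noise of order $(\varepsilon/n)^{\frac{1+\nu}{2\nu}}$ is admissible. Both estimates are stronger than the original ones, and $\nu=1$ needs no separate treatment. We also prove a stronger form of the companion bound for the smoothed function, for all $\nu\in[0,1]$.

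**Keywords:** zeroth-order optimization · Hölder-continuous gradient · non-convex problem · inexact oracle

## 1 Introduction

When an objective is computed by a simulation, or by approximately solving an inner optimization problem, its derivatives are often unavailable and its values carry errors that averaging does not remove. A basic method for this situation evaluates the objective at two nearby points on a random line and moves along that line according to the observed slope. One then wants to know how many steps are needed to approach a stationary point, and how large the errors may be.

**Related works.** Nesterov and Spokoiny [12] analyzed this method through the Gaussian smoothing $f_\mu$ of the objective $f$. For a Lipschitz gradient and exact values, they showed that $O(n/\varepsilon)$ steps give $\min_k\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon$.

Shibaev, Dvurechensky and Gasnikov [15] extended the analysis to $\nu$-Hölder gradients and values known up to an error $\delta$. Their main result [15, Theorem 1] gives the same guarantee for $\nu\in(0,1]$ and a suitable smoothing parameter $\mu$, with

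$$
N=O\left(\frac{n^{2+\frac{1-\nu}{2\nu}}}{\varepsilon^{1/\nu}}\right)\ \text{steps, provided that}\quad
\delta<\frac{\mu^{\frac{3+\nu}{2}}}{n^{\frac{3-\nu}{4}}}=O\left(\frac{\varepsilon^{\frac{3+\nu}{4\nu}}}{n^{\frac{3+7\nu}{4\nu}}}\right). \tag{1}
$$

Their second result [15, Theorem 2] covers $\nu\in[0,1]$. With the parameters fixed in its proof, it gives $\min_k\mathbb E\|\nabla f_\mu(x_k)\|^2\le\varepsilon$ and $|f_\mu-f|=O\big(\varepsilon/n^{\frac{1+\nu}2}\big)$, with

$$
N=O\left(\frac{n^{\frac{7-3\nu}{2}}}{\varepsilon^{\frac{3-\nu}{1+\nu}}}\right)\ \text{steps, provided that}\quad
\delta<\frac{\mu^{\frac{5-\nu}{2}}}{n^{\frac{3-\nu}{4}}}=O\left(\frac{\varepsilon^{\frac{5-\nu}{2(1+\nu)}}}{n^{\frac{13-3\nu}{4}}}\right). \tag{2}
$$

The proof of (1) rests on five lemmas involving $f_\mu$, including two different quadratic bounds. It establishes descent for $f_\mu$, transfers the result to $f$, and balances the resulting powers of $\mu$ and $n$. We know of no other proof of (1) for $\nu<1$.

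The ideas we use have precedents.

- Dvurechensky, Gorbunov and Gasnikov [7] treat a finite difference as a directional derivative with an error.
- For Lipschitz gradients, descent inequalities for Gaussian two-point methods are derived directly on $f$ by Ye [16, Lemma 1] and by Peng, Tang and Jia [13, Appendix B.7]. These arguments are the closest to ours. For the bias of the estimator under bounded noise, see [1, 2].
- Bounding a Hölder remainder by a quadratic plus a constant is an idea of Devolder, Glineur and Nesterov [4]; see also [11, Lemma 2]. Dvurechensky [6] uses it for non-convex first-order methods, and [15] applies it to $f_\mu$.
- The order $\varepsilon^{-\frac{1+\nu}{2\nu}}$ is known for first-order methods [3, 6]. Random block coordinate descent under Hölder smoothness is studied in [10].

**Our contributions.** We prove (1) from one estimate of the mean and second moment of the finite difference (Lemma 1). The main observation is that the step size $h=\mu/\sqrt\varepsilon$ puts the trial displacement and the actual step on the same scale when $\|\nabla f\|^2$ is of order $\varepsilon$. One condition on $\mu$ then controls both Taylor remainders, and the Hölder exponent is removed by the inequality $t^{1+\nu}\le1+t^2$. For the same method and under the same assumptions, this gives

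$$
N=O\left(\left(\frac n\varepsilon\right)^{\frac{1+\nu}{2\nu}}\right)\quad\text{with admissible noise}\quad
\delta=\Theta\left(\left(\frac\varepsilon n\right)^{\frac{1+\nu}{2\nu}}\right).
$$

The bound on $N$ is continuous in $\nu$ and equals $O(n/\varepsilon)$ at $\nu=1$, which answers a question in [15, Section 4]. With one more lemma we obtain (2), with $n^{3-2\nu}$ in place of $n^{\frac{7-3\nu}2}$ and a weaker condition on the noise. Our proofs use no result from the papers cited above.

Section 2 fixes the setting and states two lemmas, which are proved in the Appendix. Section 3 proves the two convergence theorems.

## 2 Zeroth-order oracle, Gaussian finite differences

### 2.1 Definitions

We minimize a function $f:\mathbb R^n\to\mathbb R$ with $f^*=\inf f>-\infty$, and write $\|\cdot\|$ for the Euclidean norm. The norms $\langle Bx,x\rangle^{1/2}$ with $B\succ0$ used in [15] reduce to this case on choosing a $B$-orthonormal basis.

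**Assumption 1.** *The oracle returns the values of a measurable function $\tilde f$ such that $|\tilde f(x)-f(x)|\le\delta$ for all $x$, where $\delta\ge0$.*

**Assumption 2.** *The function $f$ is differentiable, and there are $\nu\in[0,1]$ and $L>0$ such that $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|^\nu$ for all $x\ne y$.*

Integration along a segment gives Taylor's inequality

$$
|f(x+d)-f(x)-\langle\nabla f(x),d\rangle|\le\frac{L}{1+\nu}\|d\|^{1+\nu}\le L\|d\|^{1+\nu}. \tag{3}
$$

For $\mu>0$ and $u\sim\mathcal N(0,I_n)$, the gradient estimator and the smoothed function are

$$
g(x,u)=\frac{\tilde f(x+\mu u)-\tilde f(x)}{\mu}\,u,\qquad f_\mu(x)=\mathbb E f(x+\mu u).
$$

Throughout, we write

$$
m=n+3,\qquad \tau=L\mu^\nu m^{\frac{1+\nu}{2}},\qquad \eta=\tau+\frac{2\delta}{\mu}. \tag{4}
$$

Here $\tau$ measures the Taylor error of the difference quotient, and $\eta$ adds the oracle error to it. In statements with $O(\cdot)$ or $\Theta(\cdot)$ we assume $\varepsilon\le1$, and the constants depend only on $\nu$, $L$ and the initial gap $f(x_0)-f^*$.

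### 2.2 Basic results

The first lemma contains all that the main theorem needs to know about the estimator.

**Lemma 1.** *Under Assumptions 1 and 2, for every $x$,*

$$
\|\mathbb E g(x,u)-\nabla f(x)\|\le\eta,\qquad
\mathbb E\|g(x,u)\|^2\le m\big(4\|\nabla f(x)\|^2+2\eta^2\big).
$$

The second lemma is used only in Section 3.2, where $f_\mu$ is part of the statement. Dimension-free estimates like (c) are standard for Gaussian smoothing of Lipschitz functions; see [5] and [14, Lemma 4.6].

**Lemma 2.** *Under Assumptions 1 and 2, for every $x$:*

*(a) $|f_\mu(x)-f(x)|\le\frac{L}{1+\nu}\mu^{1+\nu}n^{\frac{1+\nu}2}$;*

*(b) $\|\nabla f_\mu(x)-\nabla f(x)\|\le\tau$ and $\|\mathbb Eg(x,u)-\nabla f_\mu(x)\|\le2\delta/\mu$;*

*(c) $\nabla f_\mu$ is Lipschitz with constant $M=L\mu^{\nu-1}$.*

## 3 Convergence rate analysis

The method is

$$
x_{k+1}=x_k-h\,g(x_k,u_k), \tag{5}
$$

where $h>0$ and $u_0,u_1,\dots$ are independent standard Gaussian vectors. Both theorems end with the usual summation argument (see, e.g., [8]), which we record first.

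**Lemma 3.** *Let $F$ be $f$ or $f_\mu$, and let $\varepsilon>0$. Suppose that for every $x$*

$$
\frac{\mathbb EF(x-hg(x,u))-F(x)}{h}\le-\frac14\|\nabla F(x)\|^2+\frac\varepsilon8. \tag{6}
$$

*Then $\min_{0\le k<N}\mathbb E\|\nabla F(x_k)\|^2\le\varepsilon$ for every positive integer $N\ge8(F(x_0)-f^*)/(h\varepsilon)$.*

*Proof.* Apply (6) conditionally on $x_k$. Since $F\ge f^*$, induction shows that $\mathbb EF(x_k)$ and $\mathbb E\|\nabla F(x_k)\|^2$ are finite. Summing over $k$ gives

$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{4(F(x_0)-f^*)}{hN}+\frac\varepsilon2\le\varepsilon.\qquad\square
$$

### 3.1 Convergence in terms of $\|\nabla f(x_k)\|$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\nu\in(0,1]$, and let $\varepsilon>0$. Suppose that*

$$
\mu=\left(\frac{\sqrt\varepsilon}{16L\,m^{\frac{1+\nu}2}}\right)^{1/\nu},\qquad
h\le\frac{\mu}{\sqrt\varepsilon},\qquad
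\delta\le\frac{\mu\sqrt\varepsilon}{8}=\frac{1}{8(16L)^{1/\nu}}\left(\frac{\varepsilon}{n+3}\right)^{\frac{1+\nu}{2\nu}}.
$$

*Then the process (5) satisfies $\min_{0\le k<N}\mathbb E\|\nabla f(x_k)\|^2\le\varepsilon$ for every positive integer $N\ge8(f(x_0)-f^*)/(h\varepsilon)$. For $h=\mu/\sqrt\varepsilon$, this condition reads*

$$
N\ge8(16L)^{1/\nu}\,(f(x_0)-f^*)\left(\frac{n+3}{\varepsilon}\right)^{\frac{1+\nu}{2\nu}}. \tag{7}
$$

*Proof.* The choice of $\mu$ means that $\tau=\sqrt\varepsilon/16$. Hence $\eta\le5\sqrt\varepsilon/16$ and $\eta^2\le\varepsilon/10$.

Fix $x$, and put $g=g(x,u)$, $G=\|\nabla f(x)\|$ and $t=\|g\|/\sqrt{m\varepsilon}$. Since $h\le\mu/\sqrt\varepsilon$ and $t^{1+\nu}\le1+t^2$,

$$
Lh^\nu\|g\|^{1+\nu}\le\tau\sqrt\varepsilon\,t^{1+\nu}\le\frac1{16}\left(\varepsilon+\frac{\|g\|^2}{m}\right).
$$

By Lemma 1, $\langle\nabla f(x),\mathbb Eg\rangle\ge G^2-G\eta\ge(G^2-\eta^2)/2$. Now apply (3) with $d=-hg$, take expectations, and use the second bound of Lemma 1:

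$$
\frac{\mathbb Ef(x-hg)-f(x)}{h}
\le-\frac{G^2-\eta^2}{2}+\frac{\varepsilon+4G^2+2\eta^2}{16}
=-\frac{G^2}{4}+\frac{\varepsilon+10\eta^2}{16}
\le-\frac{G^2}{4}+\frac\varepsilon8.
$$

This is (6) for $F=f$, so Lemma 3 applies. $\square$

Let us check that Theorem 1 contains (1). Since $\frac{1+\nu}{2\nu}=1+\frac{1-\nu}{2\nu}$, the bound (7) is smaller than the one in (1) by a factor of order $n\,\varepsilon^{-\frac{1-\nu}{2\nu}}$. Our $\mu$ has the same order in $n$ and $\varepsilon$ as the one in [15]. Increasing $L$ if necessary, we may assume $L\ge1$. For $\varepsilon\le1$ we then have $\mu^\nu\le\sqrt\varepsilon/16<1$, so the noise condition in (1) implies ours:

$$
\delta<\mu^{\frac{3+\nu}2}\le\mu^{1+\nu}\le\mu\sqrt\varepsilon/16 .
$$

The step size used in the proof in [15] is smaller than $\mu/\sqrt\varepsilon$ by a factor of order $n$, so Theorem 1 gives (1) for that step size too.

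For the process (5), the power of $\varepsilon$ in our noise bound cannot be improved. Take $f(x)=\delta\sin(\omega x^{(1)})$, where $x^{(1)}$ is the first coordinate and $2\delta\omega^{1+\nu}=L$. Assumption 2 holds because $\min\{2,s\}\le2s^\nu$ for $s\ge0$, and $\tilde f\equiv0$ satisfies Assumption 1. Started at $0$, the process never moves, whatever $\mu$ and $h$ are. But $\|\nabla f(0)\|^2=\delta^2\omega^2$ exceeds $\varepsilon$ as soon as $\delta>(2/L)^{1/\nu}\varepsilon^{\frac{1+\nu}{2\nu}}$.

### 3.2 Convergence in terms of $\|\nabla f_\mu(x_k)\|$

At $\nu=0$, decreasing $\mu$ does not decrease $\tau$. However, when $g$ is viewed as an estimator of $\nabla f_\mu$, the quantity $\tau$ enters only the second moment, and a smaller step compensates for it. Here we follow the smoothing approach of [12, 15], using Lemma 1 for the second moment.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\nu\in[0,1]$. Let $\varepsilon,\mu>0$ and $M=L\mu^{\nu-1}$, and suppose that*

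$$
h\le\frac{\varepsilon}{64Mm(\tau^2+\varepsilon)},\qquad\delta\le\frac{\mu\sqrt\varepsilon}{8}.
$$

*Then the process (5) satisfies $\min_{0\le k<N}\mathbb E\|\nabla f_\mu(x_k)\|^2\le\varepsilon$ for every positive integer $N\ge8(f_\mu(x_0)-f^*)/(h\varepsilon)$.*

*In particular, let $\varepsilon\le1$ and $\mu=\frac1n(\varepsilon/64)^{\frac1{1+\nu}}$, and take the largest allowed $h$. Then the smoothing error, a sufficient number of steps and the admissible noise satisfy*

$$
\sup_x|f_\mu(x)-f(x)|\le\frac{L\varepsilon}{64\,n^{\frac{1+\nu}2}},\qquad
N=O\left(\frac{n^{3-2\nu}}{\varepsilon^{\frac{3-\nu}{1+\nu}}}\right),\qquad
\frac{\mu\sqrt\varepsilon}{8}=\Theta\left(\frac{\varepsilon^{\frac{3+\nu}{2(1+\nu)}}}{n}\right). \tag{8}
$$

*Proof.* Fix $x$, and put $g=g(x,u)$ and $G=\|\nabla f_\mu(x)\|$. Since $2\delta/\mu\le\sqrt\varepsilon/4$, Lemma 2(b) and (4) give

$$
\langle\nabla f_\mu(x),\mathbb Eg\rangle\ge\frac{G^2}2-\frac\varepsilon{32},\qquad
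\|\nabla f(x)\|^2\le2G^2+2\tau^2,\qquad \eta^2\le2\tau^2+\frac\varepsilon8.
$$

Lemma 1 therefore yields $\mathbb E\|g\|^2\le m\big(8G^2+12(\tau^2+\varepsilon)\big)$. By Lemma 2(c), inequality (3) holds for $f_\mu$ with $(\nu,L)$ replaced by $(1,M)$. Hence

$$
\frac{\mathbb Ef_\mu(x-hg)-f_\mu(x)}{h}
\le-\frac{G^2}2+\frac\varepsilon{32}+\frac{Mh}{2}\mathbb E\|g\|^2
\le-\frac{G^2}2+\frac\varepsilon{32}+\frac{G^2}{16}+\frac{3\varepsilon}{32}.
$$

This implies (6) for $F=f_\mu$, and Lemma 3 proves the first claim.

For the stated $\mu$, Lemma 2(a) gives the first bound in (8), and thus $f_\mu(x_0)-f^*\le f(x_0)-f^*+L$. Moreover,

$$
M=O\big(n^{1-\nu}\varepsilon^{-\frac{1-\nu}{1+\nu}}\big),\qquad
\tau^2+\varepsilon=O\big(n^{1-\nu}\varepsilon^{\frac{2\nu}{1+\nu}}\big).
$$

Substituting these into $1/(h\varepsilon)=64Mm(\tau^2+\varepsilon)/\varepsilon^2$ gives the bound on $N$. The last formula in (8) follows from the value of $\mu$. $\square$

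Theorem 2 contains (2). The parameter $\mu$ and the bound on the smoothing error have the same orders as in [15], and the bound on $N$ is smaller by a factor $n^{\frac{1+\nu}2}$. Since $\mu<1$, the noise condition in (2) again implies ours:

$$
\delta<\mu^{\frac{5-\nu}2}\le\mu\cdot\mu^{\frac{1+\nu}2}\le\mu\sqrt\varepsilon/8 .
$$

## 4 Conclusion

The main theorem of [15] follows from Taylor's inequality for $f$ and elementary Gaussian moments. Smoothing is needed only for the result that is itself stated in terms of $f_\mu$. Table 1 compares the bounds. At $\nu=1$, both of our theorems give $N=O(n/\varepsilon)$ with noise of order $\varepsilon/n$. They therefore also contain the separate refinement for this case in [15], which allows noise of order $\varepsilon/n^{5/2}$.

**Table 1.** Orders of the sufficient number of steps and of the admissible noise.

| Criterion | Range of $\nu$ | Result | $N$ | $\delta$ |
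|---|---|---|---|---|
| $\mathbb E\Vert\nabla f(x_k)\Vert^2\le\varepsilon$ | $(0,1]$ | [15, Theorem 1] | $n^{2+\frac{1-\nu}{2\nu}}\varepsilon^{-\frac1\nu}$ | $\varepsilon^{\frac{3+\nu}{4\nu}}n^{-\frac{3+7\nu}{4\nu}}$ |
| | | Theorem 1 | $(n/\varepsilon)^{\frac{1+\nu}{2\nu}}$ | $(\varepsilon/n)^{\frac{1+\nu}{2\nu}}$ |
| $\mathbb E\Vert\nabla f_\mu(x_k)\Vert^2\le\varepsilon$ | $[0,1]$ | [15, Theorem 2] | $n^{\frac{7-3\nu}2}\varepsilon^{-\frac{3-\nu}{1+\nu}}$ | $\varepsilon^{\frac{5-\nu}{2(1+\nu)}}n^{-\frac{13-3\nu}4}$ |
| | | Theorem 2 | $n^{3-2\nu}\varepsilon^{-\frac{3-\nu}{1+\nu}}$ | $\varepsilon^{\frac{3+\nu}{2(1+\nu)}}n^{-1}$ |

We do not claim that the powers of $n$ are optimal. For Lipschitz objectives, a different method achieves linear dependence on $n$ under Goldstein's notion of stationarity [9].

## References

1. Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332 (2019)
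2. Berahas, A.S., Cao, L., Scheinberg, K.: Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086 (2026)
3. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using Hölder continuous gradients. Optimization Methods and Software **32** (2017)
4. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming **146**, 37–75 (2014)
5. Duchi, J.C., Bartlett, P.L., Wainwright, M.J.: Randomized smoothing for stochastic optimization. arXiv:1103.4296 (2011)
6. Dvurechensky, P.: Gradient method with inexact oracle for composite non-convex optimization. arXiv:1703.09180 (2017)
7. Dvurechensky, P., Gorbunov, E., Gasnikov, A.: An accelerated directional derivative method for smooth stochastic convex optimization. arXiv:1804.02394 (2018)
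8. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization **23**, 2341–2368 (2013)
9. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. Journal of Machine Learning Research **25** (2024)
10. Maia, L.F., Gutman, D.H.: The randomized block coordinate descent method in the Hölder smooth setting. arXiv:2403.08080 (2024)
11. Nesterov, Y.: Universal gradient methods for convex optimization problems. Mathematical Programming **152**, 381–404 (2015)
12. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics **17**, 527–566 (2017)
13. Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550 (2026)
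14. Raič, M.: A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268 (2018)
15. Shibaev, I., Dvurechensky, P., Gasnikov, A.: Zeroth-order methods for noisy Hölder-gradient functions. arXiv:2006.11857 (2020)
16. Ye, H.: High-probability guarantees for random zeroth-order (stochastic) gradient descent. arXiv:2604.23613 (2026)

## A Appendix

We use two facts about $u\sim\mathcal N(0,I_n)$. First, the fourth moment of the $\chi^2_n$ distribution is $\mathbb E\|u\|^8=n(n+2)(n+4)(n+6)\le m^4$. By Jensen's inequality,

$$
\mathbb E\|u\|^p\le m^{p/2}\qquad(0\le p\le8). \tag{9}
$$

Second, for any square-integrable scalar random variable $\xi$, possibly depending on $u$, the Cauchy–Schwarz inequality gives

$$
\|\mathbb E[\xi u]\|=\max_{\|v\|=1}\mathbb E[\xi\langle u,v\rangle]\le(\mathbb E\xi^2)^{1/2}. \tag{10}
$$

### A.1 Proof of Lemma 1

Put $a=\langle\nabla f(x),u\rangle$, so that $\mathbb E[au]=\nabla f(x)$ and $\mathbb Ea^4=3\|\nabla f(x)\|^4$. By Assumption 1 and (3) with $d=\mu u$,

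$$
g(x,u)=(a+e)u,\qquad\text{where}\quad|e|\le L\mu^\nu\|u\|^{1+\nu}+2\delta/\mu .
$$

Minkowski's inequality and (9) with $p=4(1+\nu)$ give $(\mathbb Ee^4)^{1/4}\le\eta$. The first claim now follows from (10) with $\xi=e$. For the second, Cauchy–Schwarz and (9) with $p=4$ give

$$
\mathbb E\|g(x,u)\|^2\le2\,\mathbb E\big[(a^2+e^2)\|u\|^2\big]
\le2m\big(\sqrt3\,\|\nabla f(x)\|^2+\eta^2\big)\le m\big(4\|\nabla f(x)\|^2+2\eta^2\big).\qquad\square
$$

### A.2 Proof of Lemma 2

(a) As in [15, Lemma 3], take $d=\mu u$ in (3) and average, using $\mathbb Eu=0$ and $\mathbb E\|u\|^{1+\nu}\le(\mathbb E\|u\|^2)^{\frac{1+\nu}2}=n^{\frac{1+\nu}2}$.

(b) By (3), $f$ grows at most quadratically. We may therefore differentiate the Gaussian kernel under the integral sign, which gives

$$
\nabla f_\mu(x)=\frac1\mu\,\mathbb E[f(x+\mu u)\,u]. \tag{11}
$$

Since $\mathbb Eu=0$, this is the mean of the estimator built from exact values of $f$. The first bound is thus Lemma 1 with $\delta=0$. The noisy and exact estimators differ by $\xi u$ with $|\xi|\le2\delta/\mu$, so the second bound follows from (10).

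(c) Fix a unit vector $v$ and write $u=w+zv$, where $z=\langle u,v\rangle\sim\mathcal N(0,1)$ is independent of $w$. Then $\mathbb E[zf(x+\mu w)]=0$, and (11) gives

$$
\langle\nabla f_\mu(x),v\rangle=\frac1\mu\,\mathbb E\Big[z\big(f(x+\mu w+\mu zv)-f(x+\mu w)\big)\Big].
$$

By Assumption 2, the difference inside the expectation, as a function of $x$, has gradient of norm at most $L\mu^\nu|z|^\nu$. Therefore

$$
|\langle\nabla f_\mu(y)-\nabla f_\mu(x),v\rangle|\le L\mu^{\nu-1}\,\mathbb E|z|^{1+\nu}\,\|y-x\|\le L\mu^{\nu-1}\|y-x\|.
$$

Taking the maximum over $v$ completes the proof. $\square$
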